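\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm}
\usepackage[T1]{fontenc}
\usepackage[left=1in, right=1in]{geometry}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vh}{\boldsymbol h}
\newcommand{\vr}{\boldsymbol r}
\newcommand{\vs}{\boldsymbol s}
\newcommand{\vu}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\vx}{\boldsymbol x}
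\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\mA}{\mathbf A}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cd}{cd}

\begin{document}

\title[Finite Termination of the Divide-and-Conquer Algorithm]{Finite Termination of the Divide-and-Conquer Algorithm for the LASSO on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The divide-and-conquer algorithm of Emirov, Song and Sun minimizes a sum of local functions on a network by solving overlapping subproblems at fusion centers. We ask when it reaches the exact minimizer of the LASSO in finitely many iterations, and we show that the answer is governed by percolation of the support of the minimizer. Let the network have $N$ vertices, each interacting with fewer than $\Delta$ others, let the columns of the measurement matrix have norm at most one, and let the data be standard Gaussian, possibly with a weak or sparse signal added. If the penalty exceeds $(2+o(1))\sqrt{\ln\Delta}$, then with high probability a single iteration with overlap $O(\ln N)$ is exact. This needs neither strong convexity nor polynomial growth, and the measurement matrix may be singular. On networks of polynomial growth, an adaptive implementation finds and certifies an exact minimizer with subproblems of total expected size $O(N)$. The logarithmic overlap and the constant $2$ are both optimal. For any smaller constant, there are networks of quadratic growth on which the algorithm with high probability never terminates unless the overlap is of order $\sqrt N$.
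\end{abstract}

\maketitle

\section{Introduction}

Data on a sensor network or a power grid are often explained by a small number of localized events, each of them visible only to nearby agents. If the network is described by a connected undirected graph $\cG=(V,E)$ of order $N$, a standard way to estimate the events is to solve the LASSO problem
\begin{equation}\label{lasso.def}
\min_{\vx\in\bR^N}\Big\{F(\vx)=\frac12\|\mH\vx-\vb\|_2^2+\mu\|\vx\|_1\Big\},
\end{equation}
where $\mu>0$ and the measurement matrix $\mH$ couples only vertices within a fixed distance $m$.

Emirov, Song and Sun \cite{ESS} proposed a divide-and-conquer (DAC) algorithm for problems with this local structure. Every fusion center minimizes $F$ over the variables within distance $R$ of the region that it governs, and it keeps the part of the solution lying in that region. For quadratic objectives this is the restricted additive Schwarz iteration \cite{CaiSarkis, SZA}. They proved exponential convergence for smooth strongly convex objectives on graphs of polynomial growth. They also reported fast convergence for \eqref{lasso.def} with Gaussian data, a case that their theorem does not cover. Exponential convergence is known for constrained problems as well \cite{SAZ, ESS2}. In all these results the error is only shown to tend to zero, and the required overlap deteriorates with the condition number and with the growth of the graph.

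The $\ell^1$ penalty suggests a different question. It produces exact zeros, and a layer of zeros that encloses a region stops all influence from outside. \emph{When does the DAC algorithm return the exact minimizer of \eqref{lasso.def} after finitely many iterations?} We answer this question in three steps.

First, termination is decided by the connected clusters of the support of the minimizer. Under the hypotheses of \cite{ESS}, and for almost all $\mH$ and $\vb$, the overlap needed for termination is the diameter of the largest cluster, up to a factor two and an additive constant, see Corollary \ref{criterion.cor}.

Second, the clusters are small as soon as the penalty exceeds a constant. Suppose that the columns of $\mH$ have norm at most one, that the noise is standard Gaussian, and that balls of radius $2m$ have at most $\Delta$ vertices. We show in Theorem \ref{exact.thm} that above the threshold
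\begin{equation}\label{threshold.def}
\mu_\Delta:=\sqrt{2\ln(2e\Delta^2)}=(2+o(1))\sqrt{\ln\Delta},
\end{equation}
each component of the first iterate is exact, except with a probability exponentially small in $R$. The estimate is uniform over all such graphs and matrices. Thus the penalty replaces both strong convexity and polynomial growth.

Third, these bounds are optimal. An overlap of order $\ln N$ is needed for every fixed $\mu$, and the constant $2$ in \eqref{threshold.def} cannot be lowered, see Theorems \ref{lower.thm} and \ref{sharp.thm}. One might expect the threshold to be $\sqrt{2\ln\Delta}$, which is the universal threshold of \cite{DJ} applied to one neighborhood and the value predicted by independent percolation. The true worst-case threshold is larger by the factor $\sqrt2$.

Convergence of other domain decomposition schemes for $\ell^1$ and total variation minimization is studied in \cite{FLS}. Thresholding iterations are known to identify the support in finitely many steps \cite{HYZ}, after which they converge linearly. Splitting a sparse estimation problem over connected components is familiar from the graphical lasso \cite{MH}. The closest work that we know is that of Dragoni, Flamary, Lounici and Reynaud-Bouret \cite{DFLR}. They split a convolutional LASSO into independent subproblems, estimate the sizes of the subproblems by percolation in a random model of the true sources, and prove a support recovery theorem for the estimator. In our setting $\mu$ does not grow with $N$, so the noise alone may activate a positive fraction of all variables. Support recovery then fails, and the geometry of the estimated support has to be controlled directly. We do so without any incoherence or restricted eigenvalue condition.

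Three of our tools come from elsewhere. Gaussian concentration was combined with the nonexpansiveness of penalized least squares in \cite{BT}. Counting well separated subsets of a cluster goes back to the algorithmic local lemma \cite{Beck, Alon}. Comparing two solutions along a connected set is the idea of disagreement percolation \cite{vdB}.

Section \ref{prelim.section} fixes the setting. Section \ref{termination.section} relates termination to the clusters of the support. Section \ref{exact.section} contains the main theorem and an adaptive implementation, and Section \ref{lower.section} contains the matching lower bounds. All theorems are proved in Section \ref{proof.section}.

\section{Preliminaries}\label{prelim.section}

\subsection{Graphs and clusters}

Let $\rho$ be the geodesic distance on $\cG$. For a vertex or a set of vertices $W$, write $B(W,r)=\{j\in V:\rho(j,W)\le r\}$. The projection $\mI_W$ sets all components outside $W$ to zero. The graph has \emph{polynomial growth} with constants $d$ and $D_1$ if
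\begin{equation}\label{growth.def}
\#B(i,r)\le D_1(r+1)^d\quad\text{for all } i\in V\text{ and } r\ge0.
\end{equation}

Fix an integer $m\ge1$, and let $\Delta\ge2$ be an integer with
\begin{equation}\label{Delta.def}
\#B(i,2m)\le\Delta\quad\text{for all } i\in V.
\end{equation}
Two distinct vertices \emph{interact} if their distance is at most $2m$. A nonempty set is \emph{linked} if it is connected under this relation. The \emph{clusters} of a set are its maximal linked subsets. For distinct clusters $C$ and $C'$ of the same set, $B(C,m)$ and $B(C',m)$ are disjoint. The \emph{cluster diameter} $\cd(\vx)$ of a vector is the largest $\rho$-diameter of a cluster of $\supp\vx$, with $\cd({\bf 0})=0$.

\subsection{Measurement matrices and data}

Throughout, $\mH=(H(i,j))_{i,j\in V}$ has \emph{geodesic-width} at most $m$, that is, $H(i,j)=0$ whenever $\rho(i,j)>m$. We write $\vh_i$ for its $i$-th column and $\mA=\mH^T\mH$. A vector $\vx$ minimizes \eqref{lasso.def} if and only if, for every $i\in V$,
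\begin{equation}\label{kkt.eq}
|\vh_i^T(\vb-\mH\vx)|\le\mu,\quad\text{and}\quad \vh_i^T(\vb-\mH\vx)=\mu\sgn x(i)\ \text{ if } x(i)\ne0.
\end{equation}
When a convex problem has several minimizers, $\arg\min$ denotes the one of least Euclidean norm. We put $\hat\vx=\arg\min F$ and $S=\supp\hat\vx$.

We call $\mH$ \emph{generic} if its entries $H(i,j)$, $\rho(i,j)\le m$, are algebraically independent over $\mathbb Q$. Almost every matrix of geodesic-width at most $m$ is generic, and every generic matrix is invertible.

Our first assumption consists of the hypotheses of \cite{ESS}, applied to the quadratic part of $F$. It is not used in the main theorem.

\begin{assumption}\label{convex.assump}
The graph satisfies \eqref{growth.def}, and $c\mI\preceq\mA\preceq L\mI$ for some constants $0<c<L$.
\end{assumption}

Under this assumption, the quantity
\begin{equation}\label{delta.def}
\delta_R:=\frac{L^2}{c(L-c)}\max_{i\in V}\sum_{j:\,\rho(i,j)>R}\Big(1-\frac cL\Big)^{\rho(i,j)/(2m)}
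\end{equation}
decays exponentially in $R$, uniformly in $N$. The convergence rate in \cite[Theorem 4.1]{ESS} is obtained by estimating this sum.

Our second assumption describes the data as a signal plus noise.

\begin{assumption}\label{data.assump}
The columns satisfy $\|\vh_i\|_2\le1$, and $\vb=\vb^0+\vz$, where $\vz$ is a standard Gaussian vector. The signal $\vb^0$ may be deterministic or random, and there is $\beta\ge0$ such that
\begin{equation}\label{signal.eq}
\bP\Big(\|\mI_{B(C,m)}\vb^0\|_2^2>\frac{\beta^2}{\Delta}\#C\Big)\le(4e\Delta)^{-\#C}\quad\text{for every linked set } C.
\end{equation}
\end{assumption}

The bound on the columns and the unit noise level are normalizations. The data model of \cite[Section 5.2]{ESS} is $\vb^0={\bf 0}$, for which $\beta=0$. Every deterministic signal satisfies \eqref{signal.eq} with $\beta=\Delta\|\vb^0\|_\infty$. Sparse signals satisfy it with small $\beta$. Indeed, suppose that the components of $\vb^0$ are independent, bounded by $M$, and nonzero with probability at most $p_0$. Then the probability in \eqref{signal.eq} is at most $\big(2^{\Delta}p_0^{\beta^2/(\Delta M^2)}\big)^{\#C}$, so any $\beta>0$ is admissible once $p_0$ is small in terms of $\beta$, $\Delta$ and $M$.

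\subsection{Fusion centers and the divide-and-conquer algorithm}

Let $\Lambda\subset V$ be the set of fusion centers. Their \emph{governing sets} $D_\lambda$, $\lambda\in\Lambda$, partition $V$. Their \emph{extended neighbors} satisfy $D_{\lambda,R}\supset B(D_\lambda,R)$, where $R\ge1$ is the \emph{overlap}. The DAC algorithm of \cite{ESS} starts from a vector $\vx^0$ and computes
\begin{equation}\label{dac.def}
\vw_\lambda^n=\arg\min_{\supp\vw\subset D_{\lambda,R}}F(\vw+\mI_{V\setminus D_{\lambda,R}}\vx^n),\qquad
\vx^{n+1}=\sum_{\lambda\in\Lambda}\mI_{D_\lambda}\vw_\lambda^n,\qquad n\ge0.
\end{equation}
If $\vx^n=\hat\vx$, then every local minimizer extends to a global one, so $\vw_\lambda^n=\mI_{D_{\lambda,R}}\hat\vx$ and $\vx^{n+1}=\hat\vx$. We say that the algorithm \emph{terminates} if $\vx^n=\hat\vx$ for some $n$.

We call the configuration \emph{standard} if $D_\lambda\subset B(\lambda,2R_0)$ for a fixed integer $R_0\ge0$, and $D_{\lambda,R}=B(D_\lambda,R)$. This includes the Voronoi construction used in \cite{ESS}.

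\section{Finite termination of the divide-and-conquer algorithm}\label{termination.section}

The results of this section hold for arbitrary data outside a null set. Define the \emph{margin}
\[
\eta=\min_{i\notin S}\big(\mu-|\vh_i^T(\vb-\mH\hat\vx)|\big),
\]
with $\eta=\infty$ when $S=V$. The first theorem says that the iterates become exact everywhere except on clusters that are large compared with the overlap.

\begin{theorem}\label{sufficient.thm}
Let Assumption \ref{convex.assump} hold, and let $\delta_R<1$. Suppose that $n_0\ge0$ satisfies $L\delta_R^{n_0}\|\vx^0-\hat\vx\|_2<\eta$. Then
\[
x^n(i)=\hat x(i),\quad n\ge n_0+2,
\]
for every $i\notin S$, and for every $i\in S$ whose cluster in $S$ is contained in $B(i,R)$. If $\vb$ is Gaussian with identity covariance, then $\bP(\eta\le t)\le Nt/\sqrt c$ for all $t\ge0$. In particular, $\eta>0$ for almost every $\vb$.
\end{theorem}

The converse is less immediate. Information crosses the whole network in finitely many iterations, so the distance between fusion centers is not by itself an obstacle to termination. The obstacle is algebraic.

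\begin{theorem}\label{necessary.thm}
Let $\mH$ be generic, and fix $\mu$, $\vx^0$ and the sets $D_\lambda, D_{\lambda,R}$, $\lambda\in\Lambda$. For almost every $\vb$, if the DAC algorithm \eqref{dac.def} terminates, then every cluster of $S$ is contained in one of the sets $D_{\lambda,R}$.
\end{theorem}

The key point is that every irreducible factor of the Gram determinant of a cluster involves all columns of that cluster. No sequence of subproblems that fail to contain the cluster can produce this denominator, see Section \ref{necessary.proof}. Since $D_{\lambda,R}$ has diameter at most $2R+4R_0$ in a standard configuration, the two theorems give the following criterion.

\begin{corollary}\label{criterion.cor}
Let Assumption \ref{convex.assump} hold, let $\mH$ be generic, and consider a standard configuration with $\delta_R<1$. For every $\vx^0$ and almost every $\vb$, the DAC algorithm terminates if $R\ge\cd(\hat\vx)$, and it does not terminate if $R<\frac12\cd(\hat\vx)-2R_0$.
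\end{corollary}

\section{Exactness without strong convexity and an adaptive implementation}\label{exact.section}

We now drop Assumption \ref{convex.assump}. In the next theorem, which is our main result, the graph is subject only to \eqref{Delta.def} and the matrix $\mH$ may have any rank.

\begin{theorem}\label{exact.thm}
Let Assumption \ref{data.assump} hold, let $\mu>\mu_\Delta+\beta$, and let
\[
0<\tau<\min\Big\{\frac{(\mu-\beta)^2-\mu_\Delta^2}{8},\ \ln2\Big\}.
\]
There is a constant $K_0$, depending only on $\Delta,\mu,\beta$ and $\tau$, such that for every $i\in V$ the DAC algorithm \eqref{dac.def} with $\vx^0={\bf 0}$ satisfies
\begin{equation}\label{exact.eq1}
\bP\big(x^1(i)\ne\hat x(i)\big)\le K_0e^{-\tau R/m}.
\end{equation}
Moreover,
\begin{equation}\label{exact.eq2}
\bP\big(i\text{ belongs to a cluster of }S\text{ not contained in }B(i,R)\big)\le K_0e^{-\tau R/m}.
\end{equation}
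\end{theorem}

The proof rests on the fact that the LASSO residual is an odd nonexpansive function of the data, for every $\mH$. For pure noise, any $k$ pairwise noninteracting variables are therefore all active with probability at most $(2e^{-\mu^2/2})^k$, although they need not be independent. This gives \eqref{exact.eq2}. For \eqref{exact.eq1} we have to control the local and global supports together, and treating them separately would lose a constant factor in the threshold. Instead we pass from the local problem to the global one by releasing the outside variables gradually, so that consecutive residuals stay close. See Section \ref{exact.proof} for the details.

Summing \eqref{exact.eq1} over the vertices gives termination in one step.

\begin{corollary}\label{exact.cor}
In the setting of Theorem \ref{exact.thm}, let $0<\epsilon<1$ and $R\ge(m/\tau)\ln(K_0N/\epsilon)$. Then with probability at least $1-\epsilon$ we have $\vx^n=\hat\vx$ for all $n\ge1$.
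\end{corollary}

By \eqref{exact.eq1}, most fusion centers need only a bounded overlap. They do not have to know in advance which ones need more, because the condition \eqref{kkt.eq} at $i$ can be tested from the components of $\vx$ in $B(i,2m)$. For a standard configuration, put
\[
\vy_{\lambda,R}=\arg\min_{\supp\vy\subset B(D_\lambda,R)}F(\vy).
\]
Algorithm \ref{adaptive.alg} enlarges the overlap only where the test fails.

\begin{algorithm}[ht]
\caption{DAC algorithm with adaptive overlap}\label{adaptive.alg}
\begin{enumerate}
\item Every fusion center $\lambda$ sets $R_\lambda=1$ and computes $\vy_{\lambda,1}$.
\item Form $\vx=\sum_{\lambda}\mI_{D_\lambda}\vy_{\lambda,R_\lambda}$. Call a vertex $i$ \emph{violated} if \eqref{kkt.eq} fails at $i$.
\item If no vertex is violated, output $\vx$ and stop.
\item Every $\lambda$ such that $D_\lambda$ meets $B(i,2m)$ for some violated $i$ increases $R_\lambda$ by one and computes $\vy_{\lambda,R_\lambda}$. Return to step (2).
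\end{enumerate}
\end{algorithm}

\begin{theorem}\label{adaptive.thm}
Algorithm \ref{adaptive.alg} always stops, and its output is an exact minimizer of \eqref{lasso.def}. If Assumption \ref{data.assump} holds and $\mu>\mu_\Delta+\beta$, then the final overlaps satisfy
\begin{equation}\label{adaptive.eq}
\bP(R_\lambda>t)\le K_1e^{-t/K_1},\quad t\ge0,\ \lambda\in\Lambda,
\end{equation}
where $K_1$ depends only on $\Delta,m,R_0,\mu$ and $\beta$. If the graph also satisfies \eqref{growth.def}, then for every $q\ge1$ the numbers $k_1,k_2,\ldots$ of unknowns in all the subproblems solved satisfy $\bE\sum_l k_l^q\le K_2N$, where $K_2$ depends only on $K_1,R_0,d,D_1$ and $q$.
\end{theorem}

Thus, with any exact local solver whose cost is polynomial in the number of unknowns, the expected total cost of the subproblems is linear in $N$, with no dependence on the condition number of $\mH$.

\section{Lower bounds and examples}\label{lower.section}

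The first lower bound applies to every well-conditioned matrix.

\begin{theorem}\label{lower.thm}
Consider problems \eqref{lasso.def} with $N\to\infty$ that satisfy Assumption \ref{convex.assump} with fixed $m,d,D_1,c,L$, and let $\vb$ be Gaussian with identity covariance.
\begin{enumerate}
\item[(i)] For every $\mu>0$ there is $c_1>0$ such that $\bP(\cd(\hat\vx)\ge c_1\ln N)\to1$.
\item[(ii)] If the graphs are square grids, there is $\mu_0>0$ such that $\bP(\cd(\hat\vx)\ge\sqrt N-1)\to1$ for every $0<\mu\le\mu_0$.
\end{enumerate}
\end{theorem}

Combine this with Theorem \ref{necessary.thm} and Corollary \ref{exact.cor}. On square grids with standard Gaussian data, every family of generic, normalized and uniformly well-conditioned matrices has two regimes. The overlap needed for termination is of order $\sqrt N$ when $\mu\le\mu_0$, and of order $\ln N$ when $\mu>\mu_\Delta$. The next theorem shows that on other networks of quadratic growth the first regime can extend almost to $\mu_\Delta$.

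\begin{theorem}\label{sharp.thm}
For every $0<\epsilon<2$ there is $\Delta_0$ such that the following holds whenever $\Delta\ge\Delta_0$ and $0<\mu\le(2-\epsilon)\sqrt{\ln\Delta}$. There are graphs with $N\to\infty$ that satisfy \eqref{Delta.def} with $m=1$, and generic matrices $\mH$ with $\|\vh_i\|_2\le1$, such that Assumption \ref{convex.assump} holds with $d=2$ and constants independent of $N$, and
\[
\bP\big(\cd(\hat\vx)\ge c_2\sqrt N\big)\to1
\]
for standard Gaussian data. Here $c_2>0$ depends only on $\Delta$. Consequently, for any deterministic $\vx^0$ and any standard configuration with $2R+4R_0<c_2\sqrt N$, the probability that the DAC algorithm terminates tends to zero.
\end{theorem}

In the example, each relevant column combines two data components with weights close to $1/\sqrt2$. It can be active when both components exceed about $\mu/\sqrt2$. Consecutive columns of a path share a component, so each step of the path costs a probability of about $e^{-\mu^2/4}$, against about $\Delta$ choices. Section \ref{sharp.proof} turns this count into a proof.

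We note two limits of these results. The threshold $(2+o(1))\sqrt{\ln\Delta}$ is sharp over the class of all measurement matrices, and we do not claim that a single critical penalty separates the two regimes for each individual matrix. Also, the experiment in \cite[Section 5.2]{ESS} uses our data model, but its penalty after normalizing the columns is at most $5/3$, which is below $\mu_\Delta$.

\section{Proofs}\label{proof.section}

We begin with a lemma used in several places, and then take the theorems in order.

\subsection{The LASSO with box constraints}

For $\vu\in[0,\infty]^V$ and $\vb\in\bR^N$, let
\[
\vx[\vu,\vb]=\arg\min\Big\{\frac12\|\mH\vx-\vb\|_2^2+\mu\|\vx\|_1:\ |x(i)|\le u(i),\ i\in V\Big\},\qquad
\vr[\vu,\vb]=\vb-\mH\vx[\vu,\vb].
\]
The global problem and all local problems are of this form, with $u(i)\in\{0,\infty\}$.

\begin{lemma}\label{box.lem}
Let $\vx=\vx[\vu,\vb]$ and $\vr=\vr[\vu,\vb]$.
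\begin{enumerate}
\item[(i)] All minimizers have the residual $\vr$. The map $\vb\mapsto\vr[\vu,\vb]$ is odd and nonexpansive in $\ell^2$.
\item[(ii)] If $x(i)\ne0$, then $|\vh_i^T\vr|\ge\mu$.
\item[(iii)] Let $C$ be a cluster of a set $W\supset\supp\vx$, and put $\vb_C=\mI_{B(C,m)}\vb$. Then
\[
\mI_C\vx=\vx[\mI_C\vu,\vb_C],\qquad \mI_{B(C,m)}\vr=\vr[\mI_C\vu,\vb_C],\qquad 2\mu\|\mI_C\vx\|_1\le\|\vb_C\|_2^2.
\]
\item[(iv)] Let $u(j)<\infty$, and let $\vu'$ be obtained by increasing $u(j)$ by one. Put $\vx'=\vx[\vu',\vb]$ and $\vr'=\vr[\vu',\vb]$. If $\vx'\ne\vx$, then $|x'(j)|>u(j)$ and $\|\vr-\vr'\|_2\le\|\vh_j\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi$ be the sum of $\mu\|\cdot\|_1$ and the convex indicator function of the box. Let $\vx_1,\vx_2$ be any minimizers for data $\vb_1,\vb_2$, with residuals $\vr_1,\vr_2$. Then $\mH^T\vr_k\in\partial\phi(\vx_k)$, so $(\vr_1-\vr_2)^T\mH(\vx_1-\vx_2)\ge0$. This is the inequality $\|\vr_1-\vr_2\|_2^2\le(\vr_1-\vr_2)^T(\vb_1-\vb_2)$, which gives uniqueness of the residual and nonexpansiveness. The map is odd because $\phi$ is even.

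(ii) Decreasing $|x(i)|$ preserves feasibility, so $\sgn(x(i))\,\vh_i^T\vr\ge\mu$.

(iii) The vector $\vx$ is also the minimizer of least norm among feasible vectors supported in $W$. For such a vector $\vy$, the objective equals a constant plus
\[
\sum_{C}\Big(\frac12\|\mH\mI_C\vy-\vb_C\|_2^2+\mu\|\mI_C\vy\|_1\Big),
\]
where $C$ runs over the clusters of $W$. The constraints and the squared norm split in the same way. This proves the first identity, and the second follows from it. The inequality follows by comparing $\mI_C\vx$ with the zero vector.

(iv) If $|x'(j)|\le u(j)$, then $\vx'$ is feasible for $\vu$, and hence $\vx'=\vx$. Otherwise the segment from $\vx$ to $\vx'$ contains a point $\vy$ with $y(j)=u(j)\sgn x'(j)$. This point is feasible for $\vu$, and $F(\vy)\le F(\vx)$ by convexity, because $F(\vx')\le F(\vx)$. So $\vy$ is a minimizer for $\vu$ and has the residual $\vr$. Freezing the $j$-th components of $\vy$ and $\vx'$, we see that
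\[
\vr=\vr[\mI_{V\setminus\{j\}}\vu,\ \vb-y(j)\vh_j]\quad\text{and}\quad \vr'=\vr[\mI_{V\setminus\{j\}}\vu,\ \vb-x'(j)\vh_j].
\]
Since $|y(j)-x'(j)|\le1$, the estimate follows from (i).
\end{proof}

\subsection{Proof of Theorem \ref{sufficient.thm}}

We first check that the contraction estimate of \cite{ESS} survives the $\ell^1$ penalty. Related sensitivity estimates for quadratic programs appear in \cite{SAZ}.

\begin{lemma}\label{contraction.lem}
Under Assumption \ref{convex.assump}, $\|\vx^{n+1}-\hat\vx\|_2\le\delta_R\|\vx^n-\hat\vx\|_2$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Fix $\lambda$, and put $U=D_{\lambda,R}$ and $q=1-c/L$. Let $\vw[\vy]$ be the local solution in \eqref{dac.def} with $\vy$ in place of $\vx^n$. It is the fixed point of the map
\[
T_{\vy}(\vv)=\mI_U\,\mathcal S\big(\vv-L^{-1}(\mA\vv+\mA\mI_{V\setminus U}\vy-\mH^T\vb)\big)
\]
on vectors supported in $U$, where $\mathcal S$ is componentwise soft thresholding at level $\mu/L$. This map is a $q$-contraction in $\ell^2$.

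Suppose that $\vy'$ and $\vy$ differ only at a vertex $j\notin U$, by an amount $t$. Put $\vv_0=\vw[\vy]$ and $\vv_k=T_{\vy'}(\vv_{k-1})$. Then $\vv_1-\vv_0=T_{\vy'}(\vv_0)-T_{\vy}(\vv_0)$. Since $\mA$ has geodesic-width at most $2m$, induction shows that $\vv_k-\vv_{k-1}$ is supported in $B(j,2mk)$ and has norm at most $q^{k-1}|t|$. Hence
\[
|w[\vy'](i)-w[\vy](i)|\le\sum_{k\ge\rho(i,j)/(2m)}q^{k-1}|t|\le\frac{L^2}{c(L-c)}q^{\rho(i,j)/(2m)}|t|,\quad i\in U.
\]
Now pass from $\hat\vx$ to $\vx^n$ one component at a time, and use $\vw[\hat\vx]=\mI_U\hat\vx$. For $i\in D_\lambda$ we obtain
\[
|x^{n+1}(i)-\hat x(i)|\le\frac{L^2}{c(L-c)}\sum_{j:\,\rho(i,j)>R}q^{\rho(i,j)/(2m)}|x^n(j)-\hat x(j)|.
\]
The Schur test and \eqref{delta.def} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sufficient.thm}]
Let $n\ge n_0$ and $U=D_{\lambda,R}$. The vectors $\vw_\lambda^n$ and $\mI_U\hat\vx$ solve the LASSO on $U$ with the data $\vb-\mH\mI_{V\setminus U}\vx^n$ and $\vb-\mH\mI_{V\setminus U}\hat\vx$ respectively. By Lemma \ref{box.lem}(i), the residual $\vr$ of the first problem differs from $\vb-\mH\hat\vx$ by at most $\sqrt L\|\vx^n-\hat\vx\|_2$ in norm. Since $\|\vh_i\|_2\le\sqrt L$, Lemma \ref{contraction.lem} and the choice of $n_0$ give $|\vh_i^T\vr|<\mu$ for all $i\notin S$. By Lemma \ref{box.lem}(ii), every $\vw_\lambda^n$, and therefore $\vx^{n+1}$, is supported in $S$.

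Now let $n\ge n_0+1$, and let $i\in D_\lambda\cap S$ have its cluster $C$ in $B(i,R)$. Then $C$ is a cluster of $S\cap U$. The vector $\mI_{V\setminus U}\vx^n$ is supported in $S\setminus C$, so $\mH\mI_{V\setminus U}\vx^n$ vanishes on $B(C,m)$. By Lemma \ref{box.lem}(iii), $\mI_C\vw_\lambda^n=\mI_C\hat\vx$, and thus $x^{n+1}(i)=\hat x(i)$.

It remains to estimate the margin. Up to a constant, $F$ depends on $\vb$ only through $\vg=\mH^T\vb$, which is Gaussian with covariance $\mA$. The minimizer $\vx^{(i)}$ of $F$ subject to $x(i)=0$ does not depend on $g(i)$. If $i\notin S$, then $\hat\vx=\vx^{(i)}$ and
\[
\vh_i^T(\vb-\mH\hat\vx)=g(i)-(\mA\vx^{(i)})(i).
\]
For the absolute value of this number to lie in $[\mu-t,\mu]$, the component $g(i)$ must fall in a set of length at most $2t$ determined by the other components. Its conditional variance is $1/\mA^{-1}(i,i)\ge c$, so this has probability at most $2t/\sqrt{2\pi c}\le t/\sqrt c$. Summing over $i$ finishes the proof.
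\end{proof}

\subsection{Proof of Theorem \ref{necessary.thm}}\label{necessary.proof}

Let $\mathbb K\subset\bR$ be the field generated by the off-diagonal entries of $\mH$. The diagonal entries $t_k=H(k,k)$ are algebraically independent over $\mathbb K$, so they generate a polynomial ring $\mathbb K[t]$. For $W\subset V$, let $\mA_W$ be the principal submatrix of $\mA$ on $W$, and put $P_W=\det\mA_W$. This is the Gram determinant of the columns $\vh_k$, $k\in W$. As an element of $\mathbb K[t]$, it involves only the variables $t_k$ with $k\in W$.

\begin{lemma}\label{factor.lem}
If $C$ is linked, then every nonconstant factor of $P_C$ involves all the variables $t_k$, $k\in C$.
\end{lemma}

\begin{proof}
Call distinct $j,k\in C$ \emph{close} if $\rho(j,k)\le m$, or if some vertex outside $C$ lies within distance $m$ of both. Any two interacting vertices have a vertex within distance $m$ of both, and that vertex either belongs to $C$ or does not. Hence $C$ is connected under closeness. It therefore suffices to rule out a factorization $P_C=ff'$ in which $f$ involves $t_j$ but not $t_k$, for some close pair $j,k$.

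We have $P_C=\|\bigwedge_{l\in C}\vh_l\|^2$, which has degree two in each $t_l$, $l\in C$. The coefficient of $\prod_{l\in C\setminus\{j,k\}}t_l^2$ is obtained by replacing the corresponding columns $\vh_l$ by the unit vectors $\ve_l$. It is thus the Gram determinant of $\vh_j$ and $\vh_k$ after deletion of the rows in $C\setminus\{j,k\}$, namely
\[
Q(t_j,t_k)=(t_j^2+a_j)(t_k^2+a_k)-\big(H(j,k)t_j+H(k,j)t_k+a_{jk}\big)^2,
\]
where
\[
a_j=H(k,j)^2+\sum_{l\notin C}H(l,j)^2,\quad a_k=H(j,k)^2+\sum_{l\notin C}H(l,k)^2,\quad a_{jk}=\sum_{l\notin C}H(l,j)H(l,k).
\]
By closeness and genericity, $a_j$ and $a_k$ are positive, and $H(j,k)$ and $a_{jk}$ are not both zero.

Take leading coefficients in the variables $t_l$, $l\in C\setminus\{j,k\}$, one after another. This turns $P_C=ff'$ into a factorization $Q=\tilde f\tilde f'$. No degree in $t_j$ increases, and $Q$ still has degree two in $t_j$. So $\tilde f$ is a nonconstant polynomial in $t_j$ alone. If $\zeta$ is one of its complex roots, then
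\[
(\zeta^2+a_j)(t_k^2+a_k)=\big(H(k,j)t_k+H(j,k)\zeta+a_{jk}\big)^2
\]
as polynomials in $t_k$. Since $t_k^2+a_k$ has two distinct roots, both sides must vanish. Hence $\zeta^2=-a_j$ and $H(j,k)\zeta+a_{jk}=0$. As $\zeta$ is not real, this forces $H(j,k)=a_{jk}=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necessary.thm}]
Since $\mH$ is invertible, we may use $\vg=\mH^T\vb$ in place of $\vb$. Call a set $W$ \emph{local} if it is contained in some $D_{\lambda,R}$. Let $\mathcal R\subset\bR$ be the ring generated by $\mathbb K[t]$ and the numbers $1/P_W$ with $W$ local. It contains the entries of $\mA$, and those of $\mA_W^{-1}$ for every local $W$.

Fix $n$, and fix the supports and signs of $\hat\vx$ and of all $\vw_\lambda^k$ with $k<n$. There are countably many such choices, so it is enough to consider the vectors $\vg$ that produce one of them. If $\vw_\lambda^k$ has support $W$ and sign vector $\vs$, then the optimality conditions give
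\[
\vw_\lambda^k\big|_W=\mA_W^{-1}\big(\vg-\mA\mI_{V\setminus D_{\lambda,R}}\vx^k-\mu\vs\big)\big|_W.
\]
By induction, $\vx^n=\mM\vg+\vv$, where $\mM$ and $\vv$ do not depend on $\vg$ and $\mM$ has entries in $\mathcal R$. In the same way $\hat\vx=\hat\mM\vg+\hat\vv$, where $\hat\mM$ has the diagonal block $\mA_C^{-1}$ for every cluster $C$ of $S$ and vanishes elsewhere.

If $\mM\ne\hat\mM$, the equation $\vx^n=\hat\vx$ confines $\vg$ to a proper affine subspace, which is a null set. If $\mM=\hat\mM$, then $1/P_C=\det\mA_C^{-1}\in\mathcal R$ for every cluster $C$. Thus $P_C$ divides, in $\mathbb K[t]$, a product of polynomials $P_W$ with $W$ local. An irreducible factor of $P_C$ then divides one such $P_W$, and Lemma \ref{factor.lem} gives $C\subset W$.
\end{proof}

\subsection{Proof of Theorem \ref{exact.thm}}\label{exact.proof}

We use two standard facts. In a graph of maximum degree at most $D$, a given vertex lies in at most $(eD)^k$ connected sets of size $k$ \cite[Lemma 2.1]{BCKL}. If $\phi$ is $K$-Lipschitz and $\vz$ is standard Gaussian, then $\bP(\phi(\vz)\ge\bE\phi(\vz)+t)\le e^{-t^2/(2K^2)}$ for $t\ge0$ \cite[Theorem 5.6]{BLM}.

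Call $J\subset V$ a \emph{skeleton} if no two of its vertices interact, and if it becomes connected when vertices within distance $4m$ are joined. Since $\#B(i,4m)\le\Delta^2$, a given vertex lies in at most $(e\Delta^2)^k$ skeletons of size $k$.

\begin{lemma}\label{skeleton.lem}
Let $C$ be a linked set with $i\in C$ and $C\not\subset B(i,R)$. Then $C$ contains a skeleton $J\ni i$ with $C\subset B(J,2m)$. Its size $k$ satisfies $k>R/(4m)$ and $\#C\le\Delta k$.
\end{lemma}

\begin{proof}
Take a maximal skeleton $J$ with $i\in J\subset C$. If $C\not\subset B(J,2m)$, then some $l\in C\setminus B(J,2m)$ interacts with a vertex of $C\cap B(J,2m)$. Then $2m<\rho(l,J)\le4m$, and $l$ could be added to $J$. So $C\subset B(J,2m)\subset B(i,4mk)$, and both estimates follow.
\end{proof}

The columns indexed by a skeleton $J$ of size $k$ have disjoint supports and norm at most one. Therefore
\begin{equation}\label{bessel.eq}
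\|\vv\|_J:=\sum_{l\in J}|\vh_l^T\vv|\le\sqrt k\,\|\mI_{B(J,m)}\vv\|_2,\quad\vv\in\bR^N.
\end{equation}

\begin{lemma}\label{concentration.lem}
For every deterministic $\vu\in[0,\infty]^V$, every skeleton $J$ of size $k$ and every $t\ge0$,
\[
\bP\big(\|\vr[\vu,\vz]\|_J\ge tk\big)\le\big(2e^{-t^2/2}\big)^k.
\]
\end{lemma}

\begin{proof}
Fix signs $s_l\in\{-1,1\}$, $l\in J$. By Lemma \ref{box.lem}(i) and \eqref{bessel.eq}, the function $\vz\mapsto\sum_{l\in J}s_l\vh_l^T\vr[\vu,\vz]$ is $\sqrt k$-Lipschitz and odd. It has mean zero, so it is at least $tk$ with probability at most $e^{-kt^2/2}$. Sum over the $2^k$ choices of signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact.thm}]
Put $\nu=\mu-\beta$ and $p=2e^{-\nu^2/2}$. Then $\nu>1$, and \eqref{threshold.def} gives
\begin{equation}\label{gamma.eq}
\gamma:=e\Delta^2p=e^{-(\nu^2-\mu_\Delta^2)/2}<e^{-4\tau}.
\end{equation}
Fix $i\in D_\lambda$. Let $\Omega$ be the event that
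\begin{equation}\label{goodsignal.eq}
\|\mI_{B(C,m)}\vb^0\|_2^2\le\frac{\beta^2}{\Delta}\#C\quad\text{for every linked } C\ni i\text{ with } C\not\subset B(i,R).
\end{equation}
Each such $C$ has more than $R/(2m)$ vertices. By \eqref{signal.eq},
\begin{equation}\label{omega.eq}
\bP(\Omega^c)\le\sum_{k>R/(2m)}(e\Delta)^k(4e\Delta)^{-k}\le\frac43\,2^{-R/m}\le\frac43\,e^{-\tau R/m}.
\end{equation}

\emph{Step 1: interpolation between the local and the global problem.} We may assume that $D_{\lambda,R}\ne V$ when proving \eqref{exact.eq1}. Order the vertices of $V\setminus D_{\lambda,R}$. For such a vertex $j$ and $\xi\in\{0,1,2,\ldots\}$, let $\vu_{j,\xi}$ be equal to $\infty$ on $D_{\lambda,R}$ and on the vertices before $j$, to $\xi$ at $j$, and to $0$ on the vertices after $j$. These vectors are deterministic.

For the first $j$ we have $\vx[\vu_{j,0},\vb]=\vw_\lambda^0$. For large $\xi$ the constraint at $j$ has no effect. Then $\vx[\vu_{j,\xi},\vb]$ equals $\vx[\vu_{j',0},\vb]$ if $j'$ is the next vertex, and it equals $\hat\vx$ if $j$ is the last one.

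Suppose that $\Omega$ occurs and that $x^1(i)\ne\hat x(i)$. Then there is a pair $(j,\xi)$ for which
\[
\vx=\vx[\vu_{j,\xi},\vb]\quad\text{and}\quad\vx'=\vx[\vu_{j,\xi+1},\vb]
\]
differ at $i$. Let $\vx''=\vx[\vu_{j,\xi},\vz]$ be the solution without signal, and let $\vr,\vr',\vr''$ be the three residuals.

\emph{Step 2: a skeleton on which $\vr''$ is large.} Let $C$ be the cluster containing $i$ of the union of the three supports. If $j\notin C$, then Lemma \ref{box.lem}(iii) gives $\mI_C\vx=\mI_C\vx'$, which is false. Hence $j\in C$, and so $C\not\subset B(i,R)$. Let $J$ be the skeleton from Lemma \ref{skeleton.lem}, and let $k=\#J$.

By Lemma \ref{box.lem}(i), (iii) and \eqref{goodsignal.eq},
\begin{equation}\label{signalshift.eq}
\|\mI_{B(C,m)}(\vr-\vr'')\|_2\le\|\mI_{B(C,m)}\vb^0\|_2\le\beta\sqrt k.
\end{equation}
By Lemma \ref{box.lem}(iv), $\|\vr-\vr'\|_2\le1$. Every $l\in J$ lies in one of the three supports, so Lemma \ref{box.lem}(ii) gives
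\[
|\vh_l^T\vr''|\ge\mu-|\vh_l^T(\vr-\vr'')|-|\vh_l^T(\vr-\vr')|.
\]
Summing over $l\in J$ and using \eqref{bessel.eq}, we obtain
\begin{equation}\label{witness.eq}
\|\vr[\vu_{j,\xi},\vz]\|_J\ge\nu k-\sqrt k.
\end{equation}

\emph{Step 3: few pairs $(j,\xi)$ are compatible with $J$.} Since $j\in B(J,2m)$, there are at most $\Delta k$ choices of $j$. Put $Y_J=\|\mI_{B(J,3m)}\vz\|_2^2$. Lemma \ref{box.lem}(iii) and (iv) give
\[
\mu\xi\le\mu|x'(j)|\le\frac12\|\mI_{B(C,m)}\vb\|_2^2\le\beta^2k+Y_J.
\]
The variable $Y_J$ is chi-squared with at most $\Delta^2k$ degrees of freedom, so $\bE e^{Y_J/4}\le2^{\Delta^2k/2}$. With $K=2\Delta^2\ln2+4\ln(1/p)$, Markov's inequality gives $\bP(Y_J>Kk)\le p^k$. If $Y_J\le Kk$, then $\xi$ takes one of at most $K'k$ values, where $K'=1+(K+\beta^2)/\mu$.

\emph{Step 4: summation.} For fixed $J$, $j$ and $\xi$, Lemma \ref{concentration.lem} with $t=\nu-k^{-1/2}$ shows that \eqref{witness.eq} has probability at most $p^ke^{\nu\sqrt k}$. Summing over all skeletons containing $i$, we get
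\[
\bP\big(\Omega\cap\{x^1(i)\ne\hat x(i)\}\big)\le\sum_{k>R/(4m)}\gamma^k\big(1+\Delta K'k^2e^{\nu\sqrt k}\big).
\]
By \eqref{gamma.eq}, the $k$-th term is at most a constant times $e^{-4\tau k}$. Together with \eqref{omega.eq}, this proves \eqref{exact.eq1}.

For \eqref{exact.eq2}, let $\vu\equiv\infty$. Suppose that $\Omega$ occurs and that $i$ belongs to a cluster of $S$ not contained in $B(i,R)$. Let $C$ be the cluster of $S\cup\supp\vx[\vu,\vz]$ containing $i$, and let $J$ be its skeleton, of size $k$. Then \eqref{signalshift.eq} holds for $\vr=\vr[\vu,\vb]$ and $\vr''=\vr[\vu,\vz]$, and as in Step 2 we find $\|\vr[\vu,\vz]\|_J\ge\nu k$. By Lemma \ref{concentration.lem}, such a skeleton exists with probability at most $\sum_{k>R/(4m)}\gamma^k$. Now \eqref{gamma.eq} and \eqref{omega.eq} give \eqref{exact.eq2}.
\end{proof}

\subsection{Proof of Theorem \ref{adaptive.thm}}

Call a pair $(\lambda,R)$, with $R$ a positive integer, \emph{wrong} if $\vy_{\lambda,R}$ differs from $\hat\vx$ on $D_\lambda$. Let $Z_\lambda$ be the number of wrong pairs with first entry $\lambda$. It is finite, since $\vy_{\lambda,R}=\hat\vx$ once $B(D_\lambda,R)=V$.

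Suppose that $\lambda$ increases its overlap in some round because of a violated vertex $i$. The condition \eqref{kkt.eq} at $i$ involves only the components in $B(i,2m)$, and $\hat\vx$ satisfies it. So $\vx$ and $\hat\vx$ differ at a vertex of $B(i,2m)$, which belongs to some $D_{\lambda'}$. The current pair $(\lambda',R_{\lambda'})$ is wrong, and $\lambda'$ also increases its overlap in this round, so this pair never occurs again. Moreover $D_{\lambda'}$ meets $B(\lambda,2R_0+4m)$. Hence at all times
\[
R_\lambda\le1+\sum_{\lambda':\ D_{\lambda'}\cap B(\lambda,2R_0+4m)\ne\emptyset}Z_{\lambda'}.
\]
In particular the algorithm stops. Its output satisfies \eqref{kkt.eq} at every vertex, so it is a minimizer.

Put $Q=\Delta^{R_0+2}$, which bounds the size of every ball of radius $2R_0+4m$. The sum above has at most $Q$ terms, and $\#D_{\lambda'}\le Q$. If $Z_{\lambda'}\ge t$, then $(\lambda',R)$ is wrong for some $R\ge t$. Since $\vy_{\lambda',R}$ is the first local solution of \eqref{dac.def} with $\vx^0={\bf 0}$, the estimate \eqref{exact.eq1} gives
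\[
\bP(R_\lambda\ge1+Qt)\le Q^2K_0\sum_{R\ge t}e^{-\tau R/m},\quad t=1,2,\ldots.
\]
This proves \eqref{adaptive.eq}. Under \eqref{growth.def}, the center $\lambda$ solves $R_\lambda$ subproblems, each with at most $D_1(2R_0+R_\lambda+1)^d$ unknowns. All moments of $R_\lambda$ are bounded by \eqref{adaptive.eq}, and $\#\Lambda\le N$. The last assertion follows.\qed

\subsection{Proof of Theorem \ref{lower.thm}}

Here and in the next proof we use the following standard consequence of the Peierls argument, see \cite{Grimmett}.

\begin{lemma}\label{peierls.lem}
There is $\epsilon_0>0$ with the following property. If the vertices and edges of the $s\times s$ square grid are retained independently, each with probability at least $1-\epsilon_0$, then the probability that a retained path joins the left side to the right side tends to one as $s\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower.thm}]
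By \cite[Lemma 6.1]{ESS}, $|\mA^{-1}(i,j)|\le c^{-1}(1-c/L)^{\rho(i,j)/(2m)}$ for all $i,j$. Together with \eqref{growth.def}, this bounds the operator norm of $\mA^{-1}$ on $\ell^\infty$ by a constant $K$ independent of $N$. By \eqref{kkt.eq}, $\|\mA(\mH^{-1}\vb-\hat\vx)\|_\infty\le\mu$. Therefore
\[
S\supset\{i\in V:\ |(\mH^{-1}\vb)(i)|>K\mu\}.
\]
The Gaussian vector $\mH^{-1}\vb$ has covariance $\mA^{-1}\succeq L^{-1}\mI$. It thus has the law of $\vy+L^{-1/2}\vz'$, where $\vz'$ is standard Gaussian and independent of $\vy$. Given $\vy$, the events $|y(i)+L^{-1/2}z'(i)|>K\mu$ are independent. Each has probability at least $p=\bP(|Z|>K\mu\sqrt L)$, where $Z$ is standard normal. So $S$ stochastically dominates a random set that contains each vertex independently with probability $p$.

Since $p\to1$ as $\mu\to0$, part (ii) follows from Lemma \ref{peierls.lem}.

For part (i), put $r=\lfloor\ln N/(2\ln(1/p))\rfloor$ and take a maximal family of disjoint balls of radius $r$. The concentric balls of radius $2r$ cover $V$, so the family has at least $N/(D_1(2r+1)^d)$ members. For large $N$ no member is all of $V$, so each contains a geodesic path of length $r$. Such a path lies in the independent random set with probability $p^{r+1}\ge pN^{-1/2}$. Hence
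\[
\bP(\cd(\hat\vx)<r)\le\exp\Big(-\frac{p\sqrt N}{D_1(2r+1)^d}\Big)\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{sharp.thm}}\label{sharp.proof}

We solve the LASSO explicitly on a finite cell, and then couple copies of the cell weakly along a grid. The next lemma allows us to perturb the matrix.

\begin{lemma}\label{perturb.lem}
Let $\mathcal P$ be a family of subsets of $V$ that is closed under taking supersets. Let $\Pi(\mH)$ be the probability that every minimizer of \eqref{lasso.def} has its support in $\mathcal P$. If $\mH_k\to\mH$, then $\liminf_k\Pi(\mH_k)\ge\Pi(\mH)$.
\end{lemma}

\begin{proof}
Fix $\vb$ such that every minimizer for $\mH$ has its support in $\mathcal P$. Suppose that, for infinitely many $k$, some minimizer $\vx_k$ for $\mH_k$ does not. Since $2\mu\|\vx_k\|_1\le\|\vb\|_2^2$, a subsequence converges, and its limit $\vx$ is a minimizer for $\mH$. Along this subsequence $\supp\vx_k\supset\supp\vx$ eventually, a contradiction. The claim now follows from Fatou's lemma.
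\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp.thm}]
Choose $\alpha>\alpha'>0$ and $0<\sigma<1$ with
\[
\alpha^2+\alpha'^2<1\quad\text{and}\quad(\alpha+\alpha')\sqrt{2(1-\sigma)}>2-\epsilon.
\]
Put
\[
n=\lfloor(\Delta-1)/16\rfloor,\qquad\theta=\sqrt{2(1-\sigma)\ln n},\qquad\mu_*=(\alpha+\alpha')\theta.
\]
Then $\mu\le\mu_*$ when $\Delta$ is large. Until the last step we work with the penalty $\mu_*$.

\emph{Step 1: the cell.} The cell has $n^2$ layers, indexed cyclically by $a\in\bZ_{n^2}$. Layer $a$ consists of \emph{sensors} $(a,u)$ and \emph{sources} $(a,u,v)$, where $u,v\in\bZ_n$. The source $(a,u,v)$ is adjacent to the sensors $(a,u)$ and $(a+1,v)$. This graph is connected. Let $\mH_0$ have the column
\[
\alpha\,\ve_{(a,u)}+\alpha'\,\ve_{(a+1,v)}
\]
at the source $(a,u,v)$, and the zero column at every sensor.

\emph{Step 2: the residual in the cell.} Write $t_+=\max(t,0)$, and put
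\[
M_a^\pm=\sum_{u\in\bZ_n}\big(\pm b(a,u)-\theta\big)_+.
\]
Let $Z$ be standard normal and $p_\theta=\bP(Z>\theta)$, so that $np_\theta=n^{\sigma+o(1)}$. The common mean of the sums is $\bar M=(1+o(1))np_\theta/\theta$. From $\bP(Z>\theta+t)\le p_\theta e^{-\theta t}$ we get $\bE(Z-\theta)_+^k\le k!\,p_\theta\theta^{-k}$ for all $k\ge1$. Bernstein's inequality \cite[Theorem 2.10]{BLM} then gives
\[
\bP\Big(|M_a^\pm-\bar M|\ge\frac{2\sqrt{np_\theta t}+t}{\theta}\Big)\le2e^{-t},\quad t>0.
\]
Take $t=\sqrt{np_\theta}$ and sum over the $2n^2$ choices of layer and sign. With probability tending to one as $n\to\infty$,
\begin{equation}\label{balanced.eq}
|M_a^\pm-\bar M|<\frac{\alpha-\alpha'}{\alpha+\alpha'}\,\bar M\quad\text{for all } a\text{ and both signs}.
\end{equation}

Assume \eqref{balanced.eq}. The map $(X_a)\mapsto(\alpha X_a+\alpha'X_{a-1})$ has an inverse of norm at most $1/(\alpha-\alpha')$ on $\ell^\infty$. Hence the equations $\alpha X_a^\pm+\alpha'X_{a-1}^\pm=M_a^\pm$ have solutions with $|X_a^\pm-\bar M/(\alpha+\alpha')|<\bar M/(\alpha+\alpha')$. In particular $X_a^\pm>0$. Define vectors supported on the sources by
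\[
x^\pm(a,u,v)=X_a^\pm\,\frac{(\pm b(a,u)-\theta)_+}{M_a^\pm}\,\frac{(\pm b(a+1,v)-\theta)_+}{M_{a+1}^\pm}.
\]
Then $(\mH_0\vx^\pm)(a,u)=(\pm b(a,u)-\theta)_+$. So at the sensors, the residual $\vr$ of $\vx^+-\vx^-$ is $\vb$ truncated to $[-\theta,\theta]$. Its inner product with any column is at most $\mu_*$ in absolute value, and it equals $\pm\mu_*$ on the support of $\vx^\pm$. By \eqref{kkt.eq}, $\vx^+-\vx^-$ is a minimizer. Thus $\vr$ is the residual of every minimizer.

\emph{Step 3: the support goes around the cell.} Call a linked set of sources a \emph{ring} if it meets every layer. We claim that, under \eqref{balanced.eq} and outside a null set of data, the support of every minimizer $\vy$ contains a ring.

By \eqref{kkt.eq}, $\vy$ can be positive at a source only if $\vr$ equals $\theta$ at both of its sensors, and negative only if $\vr$ equals $-\theta$ at both. Hence the positive part $\vy_+$ satisfies
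\[
(\mH_0\vy_+)(a,u)=(b(a,u)-\theta)_+\quad\text{at every sensor},
\]
and $\vy_+\ne{\bf 0}$. Let $C$ be a cluster of $\supp\vy_+$, and let $\Gamma$ be the set of sensors adjacent to $C$. No other source in $\supp\vy_+$ is adjacent to $\Gamma$, and $b\ge\theta$ on $\Gamma$.

Suppose that $C$ misses the layer $a_0$. Define $\boldsymbol\zeta$ to be zero outside $\Gamma$, and put
\[
\zeta(a,u)=(-\alpha/\alpha')^k\quad\text{for }(a,u)\in\Gamma\text{ with } a=a_0+1+k,\ 0\le k<n^2.
\]
Then $\boldsymbol\zeta$ is orthogonal to every column indexed by $\supp\vy_+$. Therefore
\[
\sum_{(a,u)\in\Gamma}\zeta(a,u)\big(b(a,u)-\theta\big)=\boldsymbol\zeta^T\mH_0\vy_+=0.
\]
This is a nontrivial affine equation for $\vb$, and there are finitely many choices of $\Gamma$ and $a_0$. The claim follows.

Let $\epsilon_0$ be as in Lemma \ref{peierls.lem}. Take $\Delta$ so large that \eqref{balanced.eq} has probability greater than $1-\epsilon_0$ and $e^{-n}\le\epsilon_0$. By Lemma \ref{perturb.lem}, there is an invertible matrix $\mH_1$ on the cell, of geodesic-width at most one and with column norms less than one, whose unique minimizer contains a ring in its support with probability at least $1-\epsilon_0$.

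\emph{Step 4: the network.} Place a copy of the cell at each vertex of the $s\times s$ grid, and orient the grid edges rightward and upward. For each grid edge $f$ and each layer $a$, choose a shift $\pi_{f,a}\in\bZ_n$. Join every source $(a,u,v)$ of the initial cell of $f$ to the sensor $(a,u+\pi_{f,a})$ of its final cell.

The resulting graph is connected and bipartite. Sources have degree at most $4$ and sensors have degree at most $4n$, so $\#B(i,2)\le16n+1\le\Delta$. If $N_0=n^3+n^4$ is the order of a cell, then $N=N_0s^2$. An edge of the graph moves at most one step in the grid, so \eqref{growth.def} holds with $d=2$ and $D_1=4N_0$.

Let $\mH_2$ be the direct sum of the copies of $\mH_1$. The minimizers in different cells are independent. Call a cell \emph{good} if its support contains a ring. In each good cell select a ring, and one source $(a,u_a,v_a)$ of that ring in each layer, by a rule that does not involve the shifts. The selected rings of the initial and final cells of $f$ form a linked set as soon as $u_a+\pi_{f,a}=u_a'$ for some $a$, where the prime refers to the final cell.

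Choose the shifts independently and uniformly at random. Given $\vb$, these events are independent for different grid edges between good cells, and each has probability $1-(1-1/n)^{n^2}\ge1-\epsilon_0$. By Lemma \ref{peierls.lem}, with probability tending to one as $s\to\infty$, the support contains a linked set that meets cells on both sides of the grid. Such a set has diameter at least $s-1$. For each $s$, fix shifts for which the probability of this event over $\vb$ is at least its average.

\emph{Step 5: a generic matrix.} Multiplying both $\mH_2$ and $\mu_*$ by $\mu/\mu_*\le1$ does not change the support of the minimizer. Generic matrices are dense among the matrices of geodesic-width at most one. Apply Lemma \ref{perturb.lem} to the family of sets that contain a linked subset of diameter at least $s-1$. We obtain a generic $\mH$, arbitrarily close to $(\mu/\mu_*)\mH_2$, for which the probability of $\cd(\hat\vx)\ge s-1$ is reduced by at most $1/s$. We take it so close that its columns have norm less than one and its singular values are within a factor two of those of $(\mu/\mu_*)\mH_2$. The latter do not depend on $s$, so Assumption \ref{convex.assump} holds with constants independent of $N$.

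This proves the first assertion, with $c_2=1/(2\sqrt{N_0})$. The second follows from Theorem \ref{necessary.thm}.
\end{proof}

\end{document}
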